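# Multi-Module Capacitated Lot-Sizing with a Fixed Number of Modules: A Short Proof of the $O(T^{2n+3})$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulkarni and Bansal showed that lot-sizing over $T$ periods with a fixed number $n$ of modules, time-invariant capacities and concave costs can be solved in $O(T^{2n+3})$ time, with or without subcontracting. We give a short, self-contained proof. It assumes that arithmetic operations and cost evaluations take unit time and that the objective is bounded below. Earlier proofs of such bounds first describe the structure of an optimal plan. Ours uses one fact about functions of a single variable: under infimal convolution, the breakpoints of piecewise concave functions add. An induction then reduces Bellman's equation to a minimum over an explicit finite set, and the bound follows by counting. No extreme points, regeneration intervals, fractional periods or perturbation arguments are needed.

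**Keywords:** multi-module capacitated lot-sizing; subcontracting; piecewise concave functions; infimal convolution; dynamic programming.

## 1 Introduction

A producer with several machines, trucks or suppliers of different sizes must decide in each period which of them to use and how much to draw from each. Kulkarni and Bansal (2019) call this the multi-module capacitated lot-sizing problem (MCLS). They write MCLS-S when unlimited subcontracting is also available, and MCLS-(S) for both versions. Their main theorem is that MCLS-(S) is solvable in $O(T^{2n+3})$ time for every fixed number $n$ of modules. This paper gives a simpler proof of that theorem.

### 1.1 MCLS-S: Problem Definition

There are $T$ periods with demands $d_t\ge 0$, and $n$ modules with capacities $C_1,\dots,C_n>0$. In period $t$, let $x_t^i$ be the output of module $i$, $y_t^i$ its setup indicator, $z_t$ the quantity subcontracted and $s_t$ the closing inventory. With $s_0=0$, MCLS-S is

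$$
\begin{aligned}
\text{Minimize}\quad & \sum_{t=1}^T\Big(\sum_{i=1}^n\big(p_t^i(x_t^i)+q_t^iy_t^i\big)+g_t(z_t)+h_t(s_t)\Big)\\
\text{s.t.}\quad & s_{t-1}+\sum_{i=1}^n x_t^i+z_t=d_t+s_t && \text{for all } t,\\
& 0\le x_t^i\le C_iy_t^i,\quad y_t^i\in\{0,1\},\quad z_t,s_t\ge 0 && \text{for all } t,i.
\end{aligned}
\tag{1}
$$

MCLS is obtained by deleting $z_t$ and $g_t$. The functions $p_t^i$ on $[0,C_i]$ and $g_t,h_t$ on $[0,\infty)$ are real-valued and concave, and the setup costs $q_t^i$ are real numbers. Costs need not be monotone or nonnegative, and the final inventory $s_T$ may be positive.

We assume that the objective is bounded below on the feasible set. This is automatic for MCLS, and for MCLS-S with nonnegative costs. When it fails, there is no optimal plan to find. An arithmetic operation, comparison, array access or cost evaluation takes unit time, and constants in $O(\cdot)$ may depend on $n$.

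### 1.2 Contributions of This Paper

(i) Under these assumptions, we prove the $O(T^{2n+3})$ bound for MCLS-(S) (Theorem 2). The proof consists of one short lemma, one induction and one count, and it invokes no outside result.

(ii) The same proof gives the known $O(T^{2m+3})$ bound for lot-sizing with piecewise concave production costs having a fixed number $m$ of time-invariant breakpoints, denoted LS-PC-S (Theorem 3).

The contribution is the proof, not the running time. Table 1 compares it with the closest earlier arguments.

| Contributors | Problem and bound | Steps of the proof |
|---|---|---|
| Kulkarni and Bansal (2019) | MCLS-(S), $O(T^{2n+3})$ | Acyclicity of free arcs; regeneration and semi-regeneration intervals; enumeration of fractional quantities; two recursions per interval; shortest path |
| Mehiri et al. (2026) | One capacitated source per period, $s_T=0$; $O(T^{2\kappa+3})$ on a grid of $O(T^{\kappa+1})$ points | Extreme-point optimality for fixed setups; perturbation within a regeneration interval; case analysis giving forward and backward grids; one recursion |
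| Papadopoulos (2026) | LS-PC-S with nonnegative costs, $O(T^{m+2}\alpha(T))$ | Existence of an optimum; perturbation within intervals and in a final tail; prefix and suffix tables; Monge matrix searching |
| This paper | MCLS-(S), $O(T^{2n+3})$ | Convolution lemma; one recursion |

Table 1: Proofs of polynomial bounds. Here $\alpha$ is the inverse Ackermann function.

**Organization of the rest of the paper.** Section 2 reviews related work. Section 3 contains the whole proof for MCLS-(S), Section 4 treats LS-PC-S, and Section 5 concludes.

## 2 Literature Review

**Algorithms based on regeneration intervals.** Florian and Klein (1971) showed that some optimal plan has at most one fractional period between consecutive periods with zero inventory. They used this to solve MCLS with $n=1$ in $O(T^4)$ time. Swoveland (1975) extended the property to piecewise concave costs. It underlies the algorithms of Koca et al. (2014) for LS-PC-S and of Kulkarni and Bansal (2019) for MCLS-(S). Papadopoulos (2026) combined it with Monge matrix searching. For nonnegative costs, his algorithm also applies to MCLS-(S) once periods are split as in Section 3.2, and it is asymptotically faster than ours.

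**Algorithms on candidate production levels.** Kırca (1990) ran a dynamic program over cumulative production levels generated forward and backward from regeneration points. Ahmed et al. (2016) enumerated the arc flows that occur at extreme points, and obtained an $O(T^{4K+7})$ algorithm for lot-sizing with $K$ distinct production capacities. Mehiri et al. (2026) proved that an optimal plan lies on a grid of cumulative demands plus or minus sums of production bounds.

The last of these is the simplest earlier route that we know to a bound of the present form. Our table of states is essentially their grid, and we claim no novelty for it. The difference lies in the proof that the grid suffices. They derive this from the one-fractional-period property of extreme points, in a model with bounded production and zero final inventory. We never establish or use that property. Subcontracting is an ordinary step of our induction, and free final inventory costs one additional inequality.

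**Piecewise concave functions and value functions.** Zangwill (1967) studied piecewise concave functions and the location of their minima. The first assertion of Lemma 1 is the familiar endpoint principle behind his work and Swoveland's. Propagating a whole value function from period to period is also an old idea; Chen et al. (1994) did so for piecewise linear value functions in capacitated lot-sizing. Lemma 1 is elementary and may be folklore. We have not seen it used to replace the structure theory of optimal plans.

## 3 Exact Algorithm for MCLS and MCLS-S

All functions in this section map $\mathbb R$ to $\mathbb R\cup\{+\infty\}$. For sets of numbers we write $A\pm B=\{a\pm b: a\in A,\ b\in B\}$, and we identify a number with the set containing it.

**Definition 1 ($B$-Concave Function).** For a finite set $B\subset\mathbb R$, a function $\varphi$ is *$B$-concave* if

$$
\varphi(\lambda u+(1-\lambda)v)\ \ge\ \lambda\varphi(u)+(1-\lambda)\varphi(v) \tag{2}
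$$

whenever $0<\lambda<1$, $u<v$, and the open interval $(u,v)$ contains no point of $B$.

Three facts follow directly from the definition.

(a) A real concave function on a closed interval (possibly a point or a ray), extended by $+\infty$, is $B$-concave if $B$ contains the finite endpoints. Indeed, either $[u,v]$ lies in the interval or the left side of (2) is $+\infty$.

(b) $B$-concavity is preserved by enlarging $B$ and by taking finite sums and finite minima. For a minimum, apply (2) to a function that attains it at $\lambda u+(1-\lambda)v$. Translating or reflecting the graph of $\varphi$ horizontally moves $B$ in the same way.

(c) If $\varphi$ is $B$-concave and $\min B\le x\le\max B$, then $\varphi(x)\ge\min_{b\in B}\varphi(b)$. For $x\notin B$, apply (2) to the two neighbors of $x$ in $B$.

### 3.1 Breakpoints of an infimal convolution

The infimal convolution of $\varphi$ and $\psi$ is $(\varphi\,\square\,\psi)(X)=\inf_x\{\varphi(x)+\psi(X-x)\}$.

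**Lemma 1.** *Let $\varphi$ be $A$-concave and $\psi$ be $B$-concave, where $0\in A\cap B$ and both functions are $+\infty$ on $(-\infty,0)$. Then*

$$
(\varphi\,\square\,\psi)(X)=\min_{x\in A\cup(X-B)}\{\varphi(x)+\psi(X-x)\}, \tag{3}
$$

*and $\varphi\,\square\,\psi$ is $(A+B)$-concave.*

*Proof.* Fix $X$ and put $E=A\cup(X-B)$. By (b), the function $x\mapsto\varphi(x)+\psi(X-x)$ is $E$-concave. It is $+\infty$ unless $0\le x\le X$, and $0,X\in E$, so (c) gives (3).

Now let $X$ vary. By (3), $\varphi\,\square\,\psi$ is the minimum of the finitely many functions

$$
X\mapsto\varphi(a)+\psi(X-a)\quad(a\in A),\qquad X\mapsto\varphi(X-b)+\psi(b)\quad(b\in B).
$$

These are $(a+B)$-concave and $(A+b)$-concave, respectively. By (b), their minimum is $(A+B)$-concave. □

### 3.2 Minimum cost of a given cumulative output

Split each period into *steps*: one for each module and, in MCLS-S, one for subcontracting. Number the steps $k=1,\dots,N$ in chronological order, so that $N\le(n+1)T$. Let $D_t=d_1+\dots+d_t$, with $D_0=0$. Step $k$ has an output cost $f_k$ and a breakpoint set $A_k$:

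- For module $i$ in period $t$, let $f_k(x)=\min\{p_t^i(x)+q_t^iy:\ y\in\{0,1\},\ 0\le x\le C_iy\}$ and $A_k=\{0,C_i\}$.
- For subcontracting in period $t$, let $f_k(x)=g_t(x)$ for $x\ge0$ and $A_k=\{0\}$.

Infeasible outputs cost $+\infty$. By (a) and (b), $f_k$ is $A_k$-concave.

If $k$ is the last step of period $t$, let $H_k(X)=h_t(X-D_t)$ for $X\ge D_t$, and $H_k(X)=+\infty$ for $X<D_t$. By (a), this function is $\{D_t\}$-concave. For all other steps let $H_k\equiv0$.

Write $X_k$ for the total output of steps $1,\dots,k$. Since $s_t=X_k-D_t$ at the last step of period $t$, problem (1) is to minimize

$$
\sum_{k=1}^N\big(f_k(X_k-X_{k-1})+H_k(X_k)\big),\qquad X_0=0 .
$$

Let $F_k(X)$ be the infimum of the sum of the first $k$ terms subject to $X_k=X$. Then $F_0(0)=0$, $F_0$ is $+\infty$ elsewhere, and Bellman's equation is

$$
F_k=H_k+(f_k\,\square\,F_{k-1}).
$$

Every $f_k$ and every $F_k$ is $+\infty$ on $(-\infty,0)$. Put $B_k=\{D_0,\dots,D_T\}+A_1+\dots+A_k$. These sets increase with $k$, because $0\in A_k$. Each module has $T$ steps, so the last set is

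$$
B:=B_N=\Big\{D_j+\sum_{i=1}^n a_iC_i:\ 0\le j\le T,\ a_i\in\{0,\dots,T\}\Big\}.
$$

**Theorem 1.** *Each $F_k$ is $B_k$-concave. Moreover, for $k\ge1$ and every real $X$,*

$$
F_k(X)=H_k(X)+\min_{Y\in B\cup(X-A_k)}\{F_{k-1}(Y)+f_k(X-Y)\}. \tag{4}
$$

*Proof.* By (a), $F_0$ is $B_0$-concave. Suppose that $F_{k-1}$ is $B_{k-1}$-concave. By Lemma 1, $f_k\,\square\,F_{k-1}$ is $B_k$-concave, since $A_k+B_{k-1}=B_k$. So is $H_k$, since $B_0\subseteq B_k$, and hence so is their sum $F_k$. As $F_{k-1}$ is also $B$-concave, (3) with $Y=X-x$ gives (4). □

### 3.3 Optimal solution and complexity analysis

**Theorem 2.** *Fix $n\ge1$. Under the assumptions of Section 1.1 (concave costs, objective bounded below, unit-time operations), MCLS and MCLS-S can be solved in $O(T^{2n+3})$ time. The algorithm returns an optimal plan or reports infeasibility.*

*Proof.* The optimal value is $\inf_XF_N(X)$, and we first show that it equals $\min_{b\in B}F_N(b)$. Let $\beta=\max B$. Points $X<0$ cost $+\infty$, and (c) covers $0\le X\le\beta$. For $X>\beta$, let $\mu\in\mathbb R$ be a lower bound on $F_N$, and write $X=\lambda\beta+(1-\lambda)v$ with $v>X$. By (2),

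$$
F_N(X)\ge\lambda F_N(\beta)+(1-\lambda)\mu .
$$

Letting $v\to\infty$, so that $\lambda\to1$, gives $F_N(X)\ge F_N(\beta)$.

It remains to compute $F_N$ on $B$. Let $r_k^i\le T$ be the number of steps of module $i$ after step $k$, and put

$$
G_k=\Big\{D_j+\sum_{i=1}^n a_iC_i:\ 0\le j\le T,\ a_i\in\{-r_k^i,\dots,T\}\Big\}.
$$

Then $G_N=B$ and $B\cup(G_k-A_k)\subseteq G_{k-1}$. Hence (4) computes $F_k$ on $G_k$ from $F_{k-1}$ on $G_{k-1}$. Do this for $k=1,\dots,N$, storing the values in arrays indexed by $(j,a_1,\dots,a_n)$. Two indices may represent the same number, which is harmless.

Each of the $N=O(T)$ arrays has at most $(T+1)(2T+1)^n$ entries. Each entry is a minimum of at most $(T+1)^{n+1}+2$ terms. The total time is therefore

$$
O(T\cdot T^{n+1}\cdot T^{n+1})=O(T^{2n+3}).
$$

If $F_N$ is $+\infty$ throughout $B$, the instance is infeasible. Otherwise, start from a minimizer $X_N\in B$ and follow the minimizers in (4) backward. This gives optimal outputs $X_k-X_{k-1}$, and the definition of $f_k$ gives the setups. □

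**Remark 1.** Without subcontracting, the bound improves to $O(T^{2n+2})$. At a step of module $i$, only the points $Y\in[X-C_i,X]$ matter in (4). Once $j$ and all $a_l$ with $l\ne i$ are fixed, at most two values of $a_i$ place $Y$ in this window. So at most $2(T+1)^n$ indices of $B$ need to be examined, and binary search locates them after $B$ has been sorted once. For $n=1$ this recovers the $O(T^4)$ bound of Florian and Klein (1971).

## 4 Exact Algorithm for LS-PC-S

In LS-PC-S, period $t$ has a single output $x_t$ with cost $p_t(x_t)$. The demands, inventory constraints and holding costs are as in (1). Given breakpoints $0<b_1<\dots<b_m$, put $A=\{0,b_1,\dots,b_m\}$. Each $p_t$ is $A$-concave and equals $+\infty$ on $(-\infty,0)$. This covers costs that are concave on each closed piece, as well as capacities and minimum order quantities located at breakpoints.

**Theorem 3** (Koca et al. 2014, Kulkarni and Bansal 2019). *Fix $m\ge1$. If the objective is bounded below, LS-PC-S can be solved with $O(T^{2m+3})$ unit-time operations.*

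*Proof.* Use one step per period, with $f_t=p_t$ and $A_t=A$. Define $B$ and $G_k$ by the displayed formulas of Section 3, with $b_1,\dots,b_m$ in place of $C_1,\dots,C_n$ and with $r_k^i=T-k$. Then $B_k\subseteq B=G_T$ and $B\cup(G_k-A)\subseteq G_{k-1}$. The proofs of Theorems 1 and 2 therefore apply, with at most $(T+1)^{m+1}+m+1$ terms in each minimum. □

## 5 Conclusion

The polynomial solvability of MCLS-(S) for fixed $n$ can be read off its value functions. Each module step adds $0$ or $C_i$ to the possible breakpoints, each period contributes one cumulative demand, and subcontracting contributes nothing. So there are only $O(T^{n+1})$ breakpoints, and Bellman's equation needs only these points and at most two others. The argument is one-dimensional, and we make no claim about the separate two-echelon theorem of Kulkarni and Bansal (2019), whose value functions have two arguments.
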